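# Approximation Schemes for Best-in-Class Generalized Metrics under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for rare classes are commonly judged by the $F_\beta$-measure or the Jaccard index. Existing surrogate-based guarantees for these metrics contain a minimizability gap, so they do not show that the best linear classifier can be matched efficiently. We show that it can be matched up to any factor $1+\gamma$, for every log-concave input distribution and arbitrary labels. For fixed $\gamma$, our algorithm attains loss $(1+\gamma)\mathcal L^*(\mathscr H)+\epsilon$ in time polynomial in the dimension, in $1/\epsilon$, and in the class imbalance. The result extends to arbitrary functions of a fixed number of halfspaces and to macro-averaged metrics over a fixed number of classes. One decision tree serves all these metrics. For the zero-one loss, this extends Daniely's approximation scheme from the sphere to all log-concave distributions, where only constant factors were known for a single halfspace. The main ingredient is an algorithm that separates a rare class from the rest, even when only a small constant fraction of that class follows any hypothesis.

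## 1. Introduction

When one class is rare, a constant prediction has small error and little value. Practitioners therefore use ratios of confusion-matrix entries, such as the $F_\beta$-measure and the Jaccard index. Their Bayes-optimal classifiers are well understood, and plug-in methods converge to them given a consistent estimate of the class probabilities (Koyejo et al., 2014; Narasimhan et al., 2022).

Mao, Mohri and Zhong (2025) argue that the relevant benchmark is instead the best member of a restricted hypothesis set $\mathscr H$, with linear classifiers as their leading example. They reduce metric optimization to cost-sensitive learning and prove $\mathscr H$-consistency bounds for surrogate losses. These bounds contain the minimizability gap of the surrogate, which does not decrease with the sample size. The underlying question thus remains: *can an efficient algorithm approach the best-in-class value when the labels are arbitrary?*

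Two concessions are needed even for the zero-one loss. Without an assumption on the inputs, no constant-factor approximation is expected (Daniely, 2016). For Gaussian inputs, error $\mathrm{opt}+\epsilon$ is not expected in time polynomial in $d$ and $1/\epsilon$ (Diakonikolas, Kane and Ren, 2023). The natural goal is therefore loss $(1+\gamma)\mathrm{opt}+\epsilon$ in polynomial time for each fixed $\gamma$, over a broad family of input distributions.

**Contributions.** We reach this goal for all log-concave distributions. In polynomial time, we construct a decision tree that nearly matches the false positive and false negative rates of every function of $k$ halfspaces, class by class, with *relative* error (Theorem 5.1). This gives approximation schemes for the $F_\beta$-measure, the Jaccard index, macro-$F_1$, mean IoU, and the zero-one loss (Theorem 5.2). The exponent of the running time does not depend on the imbalance.

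**Related work.** Daniely (2015) gave an approximation scheme for homogeneous halfspaces under the uniform distribution on the sphere. He raised its extension to log-concave distributions and to functions of halfspaces. Under log-concave distributions, constant factors are known for homogeneous halfspaces (Awasthi, Balcan and Long, 2017) and, recently, for affine halfspaces (Zheng, 2026). A factor $C$ gives no information once the best $F_1$-measure falls below $1-1/C$. Appendix A discusses further work and the origins of our tools.

**Structure of the paper.** Section 3 reduces all the metrics to one approximation problem. Section 4 defines a regularity condition under which that problem is easy, and shows how to exploit any violation of it. Section 5 gives the algorithm. The longer proofs are in the appendices.

## 2. Preliminaries

**Classification.** Examples $(x,y)\in\mathbb R^d\times[q]$ are drawn from an unknown distribution. The marginal of $x$ has a log-concave density, and the law of $y$ given $x$ is arbitrary. Let $p_j=\mathbb P(y=j)$. For a possibly randomized classifier $h$, define
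$$\mathrm{FP}_j(h)=\mathbb P(h(x)=j,\,y\ne j),\qquad \mathrm{FN}_j(h)=\mathbb P(h(x)\neq j,\,y=j),$$
and $e_j(h)=\mathrm{FP}_j(h)+\mathrm{FN}_j(h)$.

**Hypothesis sets.** The set $\mathscr H_k$ consists of all classifiers
$$x\mapsto G(1_{w_1\cdot x\ge t_1},\dots,1_{w_k\cdot x\ge t_k}),\qquad G\colon\{0,1\}^k\to[q].$$
It contains the binary linear classifiers for $k=1$ and the multi-class linear classifiers for $k=\binom q2$.

**Log-concave distributions.** Log-concavity is preserved by affine maps, weak limits, and conditioning on convex sets. We use the following facts, where $C$ is absolute.

* **(F1)** (Carbery and Wright, 2001.) Under a log-concave law, a nonzero vector-valued polynomial $f$ of degree at most $K$ satisfies $\|f\|_r\le(Cr)^K\|f\|_2$ for $r\ge2$, and $\mathbb P(|f|\le t\|f\|_2)\le CKt^{1/K}$ for $t>0$.
* **(F2)** (Klartag, 2023.) A log-concave law on $\mathbb R^m$ with covariance $\Sigma$ satisfies $\operatorname{Var}f\le C\log(m+2)\,\|\Sigma\|\,\mathbb E|\nabla f|^2$.
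* **(F3)** (Lovász and Vempala, 2007.) An isotropic log-concave density on $\mathbb R^m$ is bounded above everywhere, and below on the ball of radius $1/9$ about the origin, by positive constants depending only on $m$.

**Computation.** We count real arithmetic operations and allow Gaussian sampling. Eigendecomposition, linear programming and semidefinite programming are used as polynomial-time subroutines. Constants, including exponents written $O(1)$, may depend on the parameters declared fixed.

## 3. Problem Formulation

### 3.1. Generalized Metrics

We write linear-fractional metrics as losses. For class $j$, let
$$\mathcal L_j=\frac{a\,\mathrm{FP}_j+b\,\mathrm{FN}_j}{c_0+c_1p_j+a'\,\mathrm{FP}_j+b'\,\mathrm{FN}_j},$$
with known coefficients in $[-1,1]$ that may depend on $j$. We call $\mathcal L_j$ *$\chi$-balanced* if $a,b\ge1/\chi$ and, on the box $[0,1-p_j]\times[0,p_j]$, it has a positive denominator, takes values in $[0,1]$, and is nondecreasing in each error rate.

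A $\chi$-balanced metric $\mathcal L$ is a known convex combination of such losses. We write $\underline\ell\in(0,1]$ for a known lower bound on their denominators, and $\mathcal L^*(\mathscr H)=\inf_{h\in\mathscr H}\mathcal L(h)$.

| Loss | $(a,b)$ | Denominator | $\underline\ell$ |
|---|---|---|---|
| $1-F_\beta$ | $\big(\frac1{1+\beta^2},\frac{\beta^2}{1+\beta^2}\big)$ | $p_j+a\,\mathrm{FP}_j-a\,\mathrm{FN}_j$ | $bp_j$ |
| $1-\text{Jaccard}$ | $(1,1)$ | $p_j+\mathrm{FP}_j$ | $p_j$ |
| $e_j$ | $(1,1)$ | $1$ | $1$ |

Averaging these rows over $j$ gives the macro-$F_\beta$ loss, the mean IoU loss, and $2/q$ times the zero-one loss. In each case $\chi$ is independent of the class probabilities.

### 3.2. A Metric-Free Problem

**Definition 3.1.** A classifier $g$ *$(\gamma,\epsilon)$-dominates* $h$ if, for every $j$, both $\mathrm{FP}_j(g)-\mathrm{FP}_j(h)$ and $\mathrm{FN}_j(g)-\mathrm{FN}_j(h)$ are at most $\gamma e_j(h)+\epsilon$.

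**Theorem 3.2.** *If $g$ $(\gamma,\epsilon)$-dominates $h$, then every $\chi$-balanced metric satisfies*
$$\mathcal L(g)\le(1+8\chi\gamma)\,\mathcal L(h)+8\epsilon/\underline\ell .$$

*Proof.* It suffices to treat one class. Let $u$ be $\gamma e_j(h)+\epsilon$ divided by the denominator of $\mathcal L_j(h)$. Then $u\le\chi\gamma\mathcal L_j(h)+\epsilon/\underline\ell$. If $u\le1/4$, monotonicity gives
$$\mathcal L_j(g)\le\frac{\mathcal L_j(h)+2u}{1-2u}\le\mathcal L_j(h)+8u .$$
If $u>1/4$, the last expression exceeds $1$. ∎

## 4. Regular Distributions

Our algorithm partitions the input space until, within each part, a prediction that ignores $x$ dominates any given hypothesis.

### 4.1. The Regularity Condition

**Definition 4.1.** Fix $k$ and $\alpha,\theta,\eta\in(0,1)$. Class $j$ is *regular with slack $\xi$* if, for both events $E\in\{\{y=j\},\{y\ne j\}\}$ and every intersection $R$ of at most $k$ halfspaces:

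* **(R1)** $|\mathbb P(R\cap E)-\mathbb P(R)\mathbb P(E)|\le\eta+\xi$;
* **(R2)** if $\mathbb P(R)\le\theta$, then $\mathbb P(R\cap E)\le\alpha\max\{\mathbb P(R),\mathbb P(E)\}+\xi$.

It is *regular* if this holds with $\xi=0$.

Condition (R1) is approximate independence, and it is vacuous for rare classes. Condition (R2) excludes small regions having both precision and recall above $\alpha$, however rare the class.

If $\theta\le\alpha/2$, class $j$ is always regular with slack $\min\{p_j,1-p_j\}$. This is immediate for (R1). For (R2), use $\mathbb P(R\cap E)\le\mathbb P(E)$ when $\mathbb P(E)\le1/2$, and $\mathbb P(R\cap E)\le\theta\le\alpha\mathbb P(E)$ otherwise.

### 4.2. Theoretical Guarantees

For $\gamma\in(0,1]$, we use the parameters
$$n=2^k,\qquad \alpha=\frac\gamma{4n},\qquad \theta\le\frac\alpha2,\qquad \eta=\theta\Big(\frac\gamma{8n}\Big)^{n+1}.\tag{1}$$

**Theorem 4.2.** *Assume (1), and let each class $j$ be regular with slack $\xi_j$. For every $h\in\mathscr H_k$, there is a random label $g$, independent of $(x,y)$, such that for all $j$,*
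$$\max\{\mathrm{FP}_j(g)-\mathrm{FP}_j(h),\ \mathrm{FN}_j(g)-\mathrm{FN}_j(h)\}\le\gamma e_j(h)+2n\xi_j.$$

Appendix B contains the proof. The next theorem is our main technical result.

**Theorem 4.3.** *For fixed $k$ and $\alpha$, there is $\theta\in(0,\alpha/2]$ such that, for every fixed $\eta>0$, there are $c\in(0,1)$ and an algorithm* SPLIT *with the following property. Its input is a class $j$, a positive number $p_0\le\min\{p_j,1-p_j\}$, and samples from a distribution with a log-concave marginal. It runs in time $(d/(p_0\delta))^{O(1)}$. With probability at least $1-\delta$, it either correctly reports that class $j$ is regular, or returns a halfspace $H$ with*
$$|\mathbb P(H\mid y=j)-\mathbb P(H\mid y\ne j)|\ge c.\tag{2}$$

It is essential that $c$ does not depend on $p_0$. The proof is in Appendices C and D, and its difficult case is a violation of (R2). A constant fraction of the rare class then lies in a small convex region, which is either far-reaching or thin in some direction. The rest of the class is adversarial and can hide a thin direction from the mean and covariance.

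We recover that direction in three steps:

1. Cumulants confine it to a subspace of polylogarithmic dimension.
2. We remove examples until a Poincaré inequality for polynomials holds in that subspace.
3. An integration-by-parts identity expresses the direction through contractions of cumulant tensors. The Poincaré inequality makes these contractions possible to guess.

## 5. Algorithm for Generalized Metrics

Take the parameters (1), with $\theta$ and $c$ from Theorem 4.3.

> **Algorithm 1** (tree construction)
>
> 1. Set $\epsilon_0=\epsilon/(6n)$. Let $L$ be the least integer with $(1-c^2)^{L/2}\le\epsilon_0$, and set $\epsilon_1=2^{-qL}\epsilon_0$. Start with the single node $\mathbb R^d$.
> 2. At a node $Z$, estimate $\mathbb P(Z,y=j)$ and $\mathbb P(Z,y\ne j)$ within $\epsilon_1/2$. Call class $j$ *active* if both estimates are at least $\epsilon_1$ and fewer than $L$ ancestors of $Z$ were split for class $j$.
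> 3. Run SPLIT for each active class on the distribution conditioned on $Z$, with $p_0=\epsilon_1/2$.
> 4. If some call returns a halfspace, choose one, split $Z$ by it for that class, and process both children. Otherwise make $Z$ a leaf.

A *labeling* assigns a distribution on $[q]$ to each leaf, and so defines a randomized classifier.

**Theorem 5.1.** *Fix $k,q,\gamma$. For every log-concave marginal and arbitrary labels, Algorithm 1 runs in time $(d/(\epsilon\delta))^{O(1)}$ and builds a tree of depth $O(\log(2/\epsilon))$. With probability at least $1-\delta$, every $h\in\mathscr H_k$ is $(\gamma,\epsilon)$-dominated by some labeling of the tree.*

Error rates are linear in the labeling, so a metric can then be optimized by linear programming.

**Theorem 5.2.** *Fix $k,q,\chi$ and $\gamma>0$. There is an algorithm that, for every log-concave marginal, arbitrary labels, and every $\chi$-balanced metric $\mathcal L$, runs in time $(d/(\epsilon\,\underline\ell\,\delta))^{O(1)}$ and with probability at least $1-\delta$ returns a classifier $g$ with*
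$$\mathcal L(g)\le(1+\gamma)\,\mathcal L^*(\mathscr H_k)+\epsilon .$$

The proofs are in Appendices E and F. The table of Section 3.1 gives the following consequences.

**Corollary 5.3.** *Fix $k,q,\gamma,\beta$, and assume a log-concave marginal. With probability at least $0.99$:*

1. *Zero-one loss $(1+\gamma)\mathrm{opt}+\epsilon$ is attainable in time $(d/\epsilon)^{O(1)}$, where $\mathrm{opt}$ is the best zero-one loss in $\mathscr H_k$.*
2. *If the best $F_\beta$-measure or Jaccard index in $\mathscr H_k$ for a class of probability $p$ is $F^*$, then a score of $F^*-\gamma(1-F^*)-\epsilon$ is attainable in time $(d/(\epsilon p))^{O(1)}$. The same holds for macro-averages, with $p=\min_jp_j$.*

**Comparison with prior work.** Theorem 5.2 contains no minimizability gap and needs no model of the class probabilities. Polynomial regression (Kalai et al., 2008; Kane, Klivans and Meka, 2013) also handles $\mathscr H_k$ under log-concave distributions. However, its guarantee is additive, and the $F_\beta$-measure requires additive accuracy of order $\epsilon p$. That puts the imbalance in the exponent.

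Our result has three limitations. The output is a tree and need not belong to $\mathscr H_k$. The exponent comes from compactness arguments, and we make no claim of practical efficiency. Finally, the exponent depends on $\chi$, so the AM measure is covered only when the imbalance is bounded.

## 6. Conclusion

Under any log-concave input distribution, the best-in-class $F_\beta$, Jaccard and zero-one losses can be matched within any fixed factor above one, up to an additive $\epsilon$, in polynomial time. This holds for arbitrary labels, rare classes, and functions of several halfspaces. It remains open to obtain a proper algorithm, to determine the best exponent, and to handle unbounded ratios between the two error costs.

## A. Related Work

Mohri and Zhong (2026) extend the surrogate approach to multi-label metrics. For the zero-one loss, Diakonikolas et al. (2021) give a proper approximation scheme for homogeneous halfspaces under the Gaussian. Diakonikolas et al. (2026) use partitioning and boosting to learn functions of halfspaces agnostically under marginals that are smooth with respect to the Gaussian. We have no Gaussian reference measure. The algorithm of Zheng (2026), unlike ours, is proper.

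Finding a thin direction among outliers is a form of list-decodable subspace recovery. The sum-of-squares approach to that problem requires certifiable anti-concentration (Bakshi and Kothari, 2021; Bakshi et al., 2024). We avoid this requirement by using samples from the surrounding marginal.

Several of our tools have earlier sources:

* The potential in Appendix E is that of Kearns and Mansour (1999). Learning one predictor for many losses is the theme of Gopalan et al. (2022).
* Branching filters are due to Diakonikolas, Kane and Stewart (2018).
* Kothari, Steinhardt and Steurer (2018) and Liu and Li (2022) iterate Poincaré inequalities on polynomials, as we do in Lemma C.2.
* Random tensor contractions appear in Ma, Shi and Steurer (2016).
* Diakonikolas et al. (2021) reduce dimension through moment tensors.

## B. Proof of Theorem 4.2

The halfspaces of $h$ define $n$ regions, some possibly empty. Put $\theta_i=\theta(\gamma/(8n))^i$. For some $i\in\{0,\dots,n\}$, no region has probability in $(\theta_{i+1},\theta_i]$. Call a region *large* if its probability exceeds $\theta_i$, and *small* otherwise. The small regions have total probability at most $n\theta_{i+1}=\gamma\theta_i/8<1$.

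Let $g$ have the law $\pi$ of $h(x)$ conditioned on $x$ lying in a large region. Fix $j$, and write $A=\{h=j\}$, $E=\{y=j\}$, $e=e_j(h)$ and $\xi=\xi_j$.

*Case 1: no large region has label $j$.* Then $\pi_j=0$. Thus $\mathrm{FP}_j(g)=0$ and $\mathrm{FN}_j(g)-\mathrm{FN}_j(h)=\mathbb P(A\cap E)$. Summing (R2) over the regions in $A$ gives
$$\mathbb P(A\cap E)\le n\alpha\big(\mathbb P(A)+\mathbb P(E)\big)+n\xi=\tfrac\gamma4\big(2\mathbb P(A\cap E)+e\big)+n\xi.$$
Hence $\mathbb P(A\cap E)\le\gamma e+2n\xi$.

*Case 2: every large region has label $j$.* Then $\pi_j=1$. Apply the same argument to $A^c$ and $E^c$.

*Case 3: both $A$ and $A^c$ contain a large region.* We have $|\pi_j-\mathbb P(A)|\le\gamma\theta_i/8$ and $n\eta\le\gamma\theta_i/8$. By (R1), each error rate of $g$ exceeds that of $h$ by at most
$$|\pi_j-\mathbb P(A)|+n(\eta+\xi)\le\gamma\theta_i/4+n\xi.$$
Also by (R1),
$$e\ge\mathbb P(A)\mathbb P(E^c)+\mathbb P(A^c)\mathbb P(E)-n(\eta+\xi)\ge\theta_i/2-n\xi .$$
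The excess is therefore at most $\gamma e+2n\xi$. ∎

## C. Auxiliary Lemmas

Call a law *normalized* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$.

For a symmetric tensor $S$, let $S[u^i]$ denote the contraction of $i$ slots with $u$. Let $\|S\|_F$ be the Frobenius norm. Let $\|S\|_\flat$ be the largest operator norm of a matrix obtained by dividing the slots into two nonempty groups.

The cumulant tensors $\kappa_j$ of a law are defined by $\log M(z)=\sum_{j\ge1}\kappa_j[z^j]/j!$, where $M(z)=\mathbb Ee^{z\cdot x}$. Comparing coefficients in $\nabla M=M\,\nabla\log M$ gives, for every polynomial $\varphi$,
$$\mathbb E[x\,\varphi(u\cdot x)]=\sum_{i\ge0}\frac{\mathbb E\varphi^{(i)}(u\cdot x)}{i!}\,\kappa_{i+1}[u^i].\tag{3}$$

We also use the following *compression*. Given tensors $S_i$, each with a marked slot, the quadratic form $u\mapsto\sum_i\|S_i[u]\|_F^2$ has trace $\sum_i\|S_i\|_F^2$. Its eigenvectors with eigenvalue above $\xi^2$ span a subspace $V$ such that
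$$\dim V\le\xi^{-2}\sum_i\|S_i\|_F^2,\qquad \|S_i[u]\|_F\le\xi|u|\quad\text{for all }u\perp V.\tag{4}$$

**Lemma C.1.** *For all $k$, $T\ge1$ and $\sigma>0$, there is $\theta>0$ with the following property. Let $\mu$ be normalized and log-concave. Let $R$ be an intersection of at most $k$ halfspaces with $0<\mu(R)\le\theta$, and let $\nu=\mu(\cdot\mid R)$. Then some unit vector $w$ has $\mathbb E_\nu(w\cdot x)^2>T$ or $\operatorname{Var}_\nu(w\cdot x)\le\sigma^2$.*

*Proof.* Project onto the span of the normals, which has dimension at most $k$. Let $f$ be the projected density of $\mu$, and let $z_0$ and $z$ be the means of $\mu$ and $\nu$. Suppose neither conclusion holds. Then $|z-z_0|\le\sqrt T+1$.

By (F3), there are constants $c',C'>0$ depending only on $k,T,\sigma$ such that $f(z_0)\ge c'$, and $c'\mu(R)\le f\le C'\mu(R)$ on the ball of radius $\sigma/9$ about $z$. For a small constant $\lambda>0$, we can write $z=(1-\lambda)z'+\lambda z_0$ with $z'$ in that ball. Log-concavity gives
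$$C'\mu(R)\ge f(z)\ge f(z')^{1-\lambda}f(z_0)^\lambda\ge c'\mu(R)^{1-\lambda}.$$
Thus $\mu(R)\ge(c'/C')^{1/\lambda}$. Choose $\theta$ smaller than this. ∎

A law is *$(K,\Pi)$-Poincaré* if $\operatorname{Var}f\le\Pi\,\mathbb E|\nabla f|^2$ for all polynomials $f$ of degree at most $K$.

**Lemma C.2.** *Fix $K$, and let $\mu$ be $(K,\Pi)$-Poincaré with $\Pi\ge1$.*

*(a) For $2\le j\le K$, we have $\|\kappa_j^\mu\|_\flat=O(\Pi^{j/2})$.*

*(b) Let $Q\ge1$, and let a law $\rho$ satisfy $|\mathbb E_\rho f|\le Q\|f\|_{L^2(\mu)}$ for all polynomials of degree at most $K$. Then $\|\kappa_j^\rho-\kappa_j^\mu\|_F=O(Q^j\Pi^{j/2})$ for $1\le j\le K$.*

*Proof.* Define symmetric tensors $A_j(x)$ by the formal expansion
$$e^{z\cdot x}/M_\mu(z)=\sum_{j\ge0}A_j(x)[z^j]/j!.$$
Then $A_0=1$, and $\mathbb E_\mu A_j=0$ for $j\ge1$. For symmetric $S$, the derivative of $\langle A_j,S\rangle$ in direction $u$ is $j\langle A_{j-1},S[u]\rangle$. Induction using the Poincaré inequality gives
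$$\mathbb E_\mu\langle A_j,S\rangle^2\le(j!)^2\,\Pi^j\|S\|_F^2\qquad(j\le K).\tag{5}$$

(a) By (5) and Cauchy–Schwarz, the matrix $G_{ab}=\mathbb E_\mu[A_a\otimes A_b]$ has operator norm $O(\Pi^{(a+b)/2})$. Moreover,
$$\frac{M_\mu(z+z')}{M_\mu(z)M_\mu(z')}=1+\sum_{a,b\ge1}\frac{G_{ab}[z^a,z'^b]}{a!\,b!}.$$
The part of bidegree $(a,b)$ in the logarithm of the left side is $\kappa^\mu_{a+b}[z^a,z'^b]/(a!\,b!)$. Expanding the logarithm of the right side expresses the corresponding matrix as a fixed linear combination of Kronecker products $\bigotimes_iG_{a_ib_i}$, with $\sum a_i=a$ and $\sum b_i=b$, symmetrized on each side. Operator norms multiply under Kronecker products and do not increase under symmetrization.

(b) By (5), $U_j=\mathbb E_\rho A_j$ satisfies $\|U_j\|_F=O(Q\Pi^{j/2})$. We have $M_\rho/M_\mu=1+\sum_{j\ge1}U_j[z^j]/j!$. Take logarithms and argue in the same way with Frobenius norms. ∎

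**Lemma C.3.** *Fix $j\ge3$ and $\xi\in(0,1)$. Given a symmetric tensor $S$ of order $j$ on $\mathbb R^m$ and $F\ge\max\{1,\|S\|_\flat\}$, one can sample a vector in polynomial time with the following property. For each fixed $|u|\le1$, it is within $4\xi$ of $S[u^{j-1}]$ with probability at least $\exp(-O(F^2\log(m+2)))$.*

*Proof.* Let $t$ be a sufficiently large constant times $F\sqrt{\log(m+2)}$. Draw independent $z_1,\dots,z_{j-1}\sim N(0,I/t^2)$, and form the symmetric matrix $\widetilde W=S[z_1,\dots,z_{j-2}]$. Obtain $\overline W$ by setting to zero its eigenvalues of absolute value at most $2\xi$. Output $\overline Wz_{j-1}$.

We first analyze this procedure under the shifted law $z_i=u+g_i/t$, with $g_i$ standard Gaussian. For $r_1\times r_2$ matrices $W_l$ and a standard Gaussian vector $g$, the matrix Gaussian inequality (Tropp, 2015) states that
$$\mathbb E\Big\|\sum_lg_lW_l\Big\|\le\sqrt{2\log(r_1+r_2)}\,\max\Big\{\Big\|\sum_lW_lW_l^\top\Big\|,\Big\|\sum_lW_l^\top W_l\Big\|\Big\}^{1/2}.$$
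Apply it to the slices of a symmetric tensor $S'$ of order between $3$ and $j$. Both norms on the right are then at most $\|S'\|_\flat^2$, so $\mathbb E\|S'[g]\|_\flat=O(\sqrt{\log(m+2)})\|S'\|_\flat$. Also $\|S'[u]\|_\flat\le\|S'\|_\flat$.

Let $W=S[u^{j-2}]$, which satisfies $\|W\|_F\le F$. Multilinear expansion and the choice of $t$ give $\mathbb E\|\widetilde W-W\|\le\xi/4$. Hence $\|\widetilde W-W\|\le\xi$ with probability at least $3/4$.

On that event, $\|\overline W-W\|\le3\xi$. By Weyl's inequality, each retained singular value is at most twice the corresponding singular value of $W$, so $\|\overline W\|_F\le2F$. Thus $|\overline Wg_{j-1}|/t\le4F/t\le\xi$ with conditional probability at least $3/4$. The procedure succeeds with probability at least $1/2$ under the shifted law.

The density of the shifted law with respect to the actual law has second moment at most $e^{jt^2}$. By Cauchy–Schwarz, the actual success probability is at least $e^{-jt^2}/4$. ∎

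**Lemma C.4.** *For all $\alpha,B,\tau>0$, there are $K,B'\ge1$ and $\sigma>0$ such that the following hold for every real random variable $X$ with $\|X\|_j\le8Bj$ for all even $j\le K$.*

*(a) If $X$ has mass at least $\alpha/2$ in an interval of length $\sigma$, then some polynomial $\varphi$ of degree less than $K$ satisfies*
$$\mathbb E\varphi'(X)=1,\qquad \mathbb E\varphi(X)^2\le\tau^2,\qquad |\mathbb E\varphi^{(i)}(X)|\le B'\ \text{ for all }i.$$

*(b) Let $Y$ be jointly distributed with $X$. Let $Y'$ be log-concave with $|\mathbb EY'|\le1$ and variance in $[\tau^2/2,2]$. Suppose that, up to order $K$, the mixed cumulants of $(X,Y)$ and the differences between the cumulants of $Y$ and $Y'$ are at most $\sigma$ in absolute value. Then $X+Y$ has mass less than $\alpha/2$ in every interval of length $\sigma$.*

*Proof.* Suppose a statement fails with $K=B'=l$ and $\sigma=1/l$ for arbitrarily large $l$. Each fixed moment of the counterexamples is eventually bounded. Along a subsequence, their laws therefore converge weakly and in all moments. The limits have exponential tails. The intervals of mass $\alpha/2$ stay bounded, so along a further subsequence they shrink to an atom of the limit. We use the same letters for the limits.

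(a) Suppose $|\mathbb E\varphi'(X)|\le C'\|\varphi(X)\|_2$ for some $C'$ and all polynomials $\varphi$. Then there is $s\in L^2$ with $\mathbb E\varphi'(X)=\mathbb E[s\,\varphi(X)]$ for all of them. The functions $\mathrm it\,\mathbb Ee^{\mathrm itX}$ and $\mathbb E[s\,e^{\mathrm itX}]$ are analytic in a strip around the real axis and have the same Taylor series at zero. They are therefore equal. It follows that $\mathbb Ee^{\mathrm itX}\to0$ as $|t|\to\infty$, which is impossible for a law with an atom.

Hence some polynomial has $\mathbb E\varphi'(X)=1$ and $\mathbb E\varphi(X)^2<\tau^2$. After rescaling by a factor tending to one, it satisfies the conclusion for all large $l$ in the subsequence. This is a contradiction.

(b) In the limit, $Y$ has a nondegenerate log-concave law, and all mixed cumulants vanish. Exponential tails then imply that $X$ and $Y$ are independent. Thus $X+Y$ has a density, which contradicts the atom. ∎

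## D. Proof of Theorem 4.3

Let $\mu$ be the marginal. After estimating its mean and covariance and applying an affine map, we may assume that it is normalized. For each of the two events $E$, let $\rho$ be the law of $x$ given $E$. Put $D=2+\log(d/p_0)$, so that $\rho\le e^D\mu$. Polynomial time will mean $(e^D/\delta)^{O(1)}$. By (F1) and Chebyshev's inequality, cumulants of fixed order can be estimated to any fixed Frobenius accuracy in polynomial time.

SPLIT runs the three procedures below for both events, each with a polynomial time limit. They produce candidate directions. We show that if regularity fails, then some halfspace $H$ normal to a candidate has $|\rho(H)-\mu(H)|\ge3c$ for a constant $c>0$. The left side of (2) is at least this large.

On a fresh sample, the VC bound lets us estimate the left side of (2) within $c$ for all halfspaces. SPLIT tries all thresholds for each candidate. It returns a halfspace whose estimate is at least $2c$, and reports regularity if there is none. It remains to construct the candidates.

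### D.1. Violations of (R1)

Here $\mathbb P(E)\ge\eta$. Thus $\rho\le\mu/\eta$ and $|\rho(R)-\mu(R)|\ge\eta$. Write $\Delta_j=\kappa^\rho_j-\kappa^\mu_j$.

There are constants $K_0$ and $c'>0$ such that $|\Delta_j[w^j]|\ge c'$ for some unit $w$ and some $j\le K_0$. Otherwise, project a sequence of counterexamples onto the span of the normals of $R$, and pass to limits as in Lemma C.4. The two limits have exponential tails and equal cumulants, so they are the same nondegenerate log-concave law. Weak convergence to a law with a density is uniform over convex sets (Ranga Rao, 1962). This contradicts $|\rho(R)-\mu(R)|\ge\eta$.

By (F2) and Lemma C.2(b), $\|\Delta_j\|_F\le D^{O(1)}$ for $j\le K_0$. Compress estimates of these tensors by (4), with a small constant accuracy. This gives a subspace of dimension $D^{O(1)}$ such that projecting $w$ onto it changes $\Delta_j[w^j]$ by at most $c'/8$.

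The restriction of $\Delta_j$ to that subspace is the difference of the cumulants of the two marginals. By (F2) and Lemma C.2(b) again, its Frobenius norm is polynomial in $\log D$. A second compression gives a subspace of dimension polynomial in $\log D$, with another loss of $c'/8$.

By (F1) and polarization, $v\mapsto\Delta_j[v^j]$ is $O(1)$-Lipschitz on the unit ball. Output a sufficiently fine constant-mesh net of the unit ball of the last subspace. The net has size $O(e^D)$ and contains $v$ with $|\Delta_j[v^j]|\ge c'/2$.

The laws of $v\cdot x$ under $\rho$ and $\mu$ have uniformly exponential tails. If their distribution functions were sufficiently close, their first $K_0$ moments, and hence cumulants, would also be close. So the distribution functions differ somewhere by at least a constant.

### D.2. Violations of (R2): setup

Now $\mathbb P(R)\le\theta$ and $\mathbb P(R\cap E)>\alpha\max\{\mathbb P(R),\mathbb P(E)\}$. Let $\nu=\mu(\cdot\mid R)$, which is log-concave. Let $\iota$ be the unnormalized restriction of $\rho$ to $R$. Then
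$$\iota(\mathbb R^d)\ge\alpha,\qquad \iota\le\frac{\mathbb P(R)}{\mathbb P(E)}\,\nu\le\frac\nu\alpha .$$

Draw $N$ points from $\rho$. Let $\hat\rho$ be their empirical measure and $\hat\iota$ its restriction to $R$. We call the points in $R$ *inliers*. For a constant $K$ chosen below and a polynomial $N$, the following hold with probability $1-O(\delta)$.

* **(S1)** Every polynomial $f$ of degree at most $K$ satisfies $\int f^2d\hat\iota\le(2/\alpha)\mathbb E_\nu f^2$ and $\int f^2d\hat\rho\le D^{O(1)}\mathbb E_\mu f^2$.
* **(S2)** On every set defined by one polynomial inequality of degree at most $2K$, the measures $\hat\iota$ and $\hat\rho$ are within $\alpha/100$ of $\iota$ and $\rho$.

Property (S2) is the VC bound. The population versions of (S1) follow from $\iota\le\nu/\alpha$, and from $\mathbb E_\rho f^2\le(e^D\mathbb E_\mu|f|^{2D})^{1/D}$ with (F1). For the empirical versions, apply Chebyshev's inequality to the $d^{O(1)}$ entries of the Gram matrices in polynomial bases orthonormal for $\nu$ and for $\mu$. Each entry is an average of terms with variance $O(e^D)$, by (F1).

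By Lemma C.1, it suffices to treat a direction of large second moment and a direction of small variance.

### D.3. A direction of large second moment

Suppose $\mathbb E_\nu(w\cdot x)^2>T$ for a unit $w$. By (F1) and (S2), there is $t=t(\alpha)>0$ such that $(w\cdot x)^2\ge T':=t^2T$ on $\hat\rho$-mass at least $\alpha/2$. Solve the concave maximization
$$\max\ \mathbb E_{\hat\rho}\min\{x^\top Qx,\ T'\}\quad\text{subject to}\quad Q\succeq0,\ \operatorname{tr}Q\le1.$$
Its value is at least $\alpha T'/2$. At a maximizer, $x^\top Qx\ge\alpha T'/4=:4s^2$ therefore holds on $\hat\rho$-mass at least $\alpha/4$.

For $g\sim N(0,Q)$, the set $\{|g\cdot x|\ge s\}$ has expected $\hat\rho$-mass at least $\alpha/8$ and expected $\mu$-mass at most $3/s^2$. Fix $T=T(\alpha)\ge1$ so that $3/s^2\le\alpha/100$. Then the expected difference between its $\rho$-mass and $\mu$-mass is at least $\alpha/10$. The difference is thus at least $\alpha/20$ with probability at least $\alpha/20$. In that case one of the two halfspaces forming the set has discrepancy at least $\alpha/40$. Output $O(\log(2/\delta))$ independent copies of $g$.

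### D.4. A direction of small variance

From now on, $\mathbb E_\nu(v\cdot x)^2\le T|v|^2$ for all $v$.

**Constants.** Put $\Lambda=32/\alpha^3$ and $A=16\sqrt T/\alpha$. By (F1), there is $B=B(\alpha)\ge1$ such that
$$\Lambda\,\mathbb E_\nu(v\cdot x)^j\le(Bj|v|)^j\quad\text{for all }v\text{ and all even }j\ge2.\tag{6}$$
By (F3), there is $t_0=t_0(\alpha)>0$ such that, whenever $|v|\ge1/2$, the variable $v\cdot x$ has $\mu$-mass at most $\alpha/20$ in every interval of length $t_0$. Choose the remaining constants in this order:

1. Set $r_0=\min\{1/2,t_0/A\}$ and $\lambda_0=t_0^2/8$.
2. Apply Lemma C.4 with $\tau_1=r_0\sqrt{\lambda_0}/4$ to obtain $K_1,\sigma_1,B'$. Set $r_1=\min\{r_0/4,\sigma_1/A\}$.
3. Apply Lemma C.4 with $\tau_2=r_1/2$ to obtain $K_2,\sigma_2$. Set $r_2=\min\{r_1/2,\sigma_2/A\}$.
4. Set $K=\max\{K_1,K_2,4\}$ and $J=\lceil r_2^{-2}\rceil$.
5. Take $\theta\le\alpha/2$ from Lemma C.1 with $\sigma=r_2$.

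Thus $\theta$ depends only on $k$ and $\alpha$, and there is a unit vector $w$ with $\operatorname{Var}_\nu(w\cdot x)\le r_2^2$.

Call $v$ *successful* if $|v|\ge1/2$ and $v\cdot x$ has $\hat\rho$-mass at least $\alpha/4$ in some interval of length $t_0$. By (S2), the corresponding slab has discrepancy at least $\alpha/6$ between $\rho$ and $\mu$. Some halfspace normal to $v$ then has discrepancy at least $\alpha/12$. It suffices to output a successful vector.

The procedure maintains a measure $\omega\le\hat\rho$ of mass at least $\alpha/2$. Write $\bar\omega$ for its normalization.

**The subspace.** From the current $\omega$, compute subspaces $V_0\subseteq\dots\subseteq V_J=V$ such that, for unit vectors $u,v$,
$$\begin{aligned}\|(\kappa_j^{\bar\omega}-\kappa_j^\mu)[u]\|_F&\le\sigma_2/2&&\text{if }u\perp V_0,\ 1\le j\le K,\\ \|\kappa_j^\mu[v,u]\|_F&\le\sigma_2/2&&\text{if }v\in V_i,\ u\perp V_{i+1},\ 2\le j\le K.\end{aligned}\tag{7}$$
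To do so, use (4) with accuracy $\sigma_2/4$ and estimates of $\kappa^\mu_j$ with Frobenius error at most $\sigma_2/4$.

For $V_0$, the tensors $\kappa_j^{\bar\omega}-\kappa_j^\mu$ have Frobenius norm $D^{O(1)}$ by (S1), (F2) and Lemma C.2(b). For $V_{i+1}$, restrict the first slot of $\kappa^\mu_j$ to $V_i$, compress in the second slot, and add $V_i$ to the result. By Lemma C.2(a), the restricted tensor has squared Frobenius norm at most $D^{O(1)}\dim V_i$. Since $J$ is constant, $m:=\dim V\le D^{O(1)}$.

Let $\Pi=C_2\log(m+2)\ge1$, with the constant $C_2$ specified in Claim 1. Write $\bar\kappa_j$ for the cumulants of the marginal of $\bar\omega$ on $V$, and $\Sigma=\bar\kappa_2$.

**The list.** Suppose that marginal is $(K,\Pi)$-Poincaré. By Lemma C.2(a), each $\|\bar\kappa_j\|_\flat$ with $2\le j\le K$ is polynomial in $\log D$. The success probability in Lemma C.3 is then $\Omega(e^{-D})$.

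Repeat that sampler for each $3\le j\le K$, and take all combinations of one output per order with coefficients on a sufficiently fine grid. In polynomial time, this gives a list with the following property. For any fixed $u\in V$ with $|u|\le1$, except with probability $\delta/(NK)$, every vector
$$\sum_{i=2}^{K-1}c_i\,\bar\kappa_{i+1}[u^i],\qquad|c_i|\le B',\tag{8}$$
is within $\min\{1/8,\,r_0\lambda_0/4\}$ of a member of the list.

> **Algorithm 2** (search for a thin direction)
>
> To *filter by $f$*, multiply $\omega$ pointwise by $1-f^2/\max_{\operatorname{supp}\omega}f^2$. Let $s_0=1/(3\sqrt\Lambda)$. Start with $\omega=\hat\rho$. After any change to $\omega$, abandon the branch if its mass is below $\alpha/2$, and otherwise return to step 1.
>
> 1. Compute $V$. By an eigenvalue computation, look for a polynomial $f$ on $V$ of degree at most $K$ with $\operatorname{Var}_{\bar\omega}f=1>\Pi\,\mathbb E_{\bar\omega}|\nabla f|^2$. If there is one, let $a\le b$ be its $\alpha/4$- and $(1-\alpha/4)$-quantiles under $\bar\omega$.
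>    * If $b-a\le s_0$, filter by $f-a$.
>    * Otherwise branch: delete $\{f\le a\}$ in one branch and $\{f\ge b\}$ in the other.
> 2. If some unit $v\in V$ has $\|v\cdot x\|_{L^2(\bar\omega)}\ge2B$, filter by $v\cdot x$.
> 3. Generate the list. If a nonzero member $v$ and an even $j\le K$ satisfy $\|v\cdot x\|_{L^j(\bar\omega)}\ge Bj|v|$, filter by $(v\cdot x)^{j/2}$.
> 4. If $\Sigma$ has an eigenvalue at most $\lambda_0$, output a corresponding unit eigenvector. Otherwise output $-\Sigma^{-1}z$ for every $z$ in the list. Stop.

Each change removes a point from the support, so a branch has at most $N$ rounds. Each deletion removes mass at least $\alpha^2/8$, so a branch has at most $8/\alpha^2$ deletions. There are thus constantly many branches, and the running time is polynomial.

The analysis follows one branch. In each round it uses the list property for at most $K$ vectors, all determined before the list is drawn. These uses all succeed with probability at least $1-\delta$.

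**Claim 1.** *On some branch, the inliers always have $\omega$-mass at least $0.7\alpha$.*

*Proof.* Initially they have mass at least $0.99\alpha$. We show inductively that filtering and deletion each remove at most $\alpha/8$ of it in total.

Call a polynomial $f$ of degree at most $K$ *safe* if $\mathbb E_{\bar\omega}f^2\ge\Lambda\,\mathbb E_\nu f^2$. When we filter by a safe $f$, the inliers' share of the removed mass is, by (S1), at most
$$\frac{(2/\alpha)\,\mathbb E_\nu f^2}{(\alpha/2)\,\mathbb E_{\bar\omega}f^2}\le\frac\alpha8.$$
Safe filters therefore remove inlier mass at most $\alpha/8$ altogether. The filters in steps 2 and 3 are safe by (6).

Consider step 1. By (F1), $\iota\le\nu/\alpha$ and (S2), there is a constant $t>0$ such that the set $\{|\nabla f|^2\le t\,\mathbb E_\nu|\nabla f|^2\}$ has $\hat\iota$-mass at most $\alpha/5$. Its complement has $\omega$-mass at least $\alpha/2$. Hence
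$$\mathbb E_\nu|\nabla f|^2\le\frac2{\alpha t}\,\mathbb E_{\bar\omega}|\nabla f|^2\le\frac2{\alpha t\Pi}.$$
Apply (F2) to the marginal of $\nu$ on $V$, whose covariance is at most $TI$. For a sufficiently large constant $C_2$, we obtain
$$\operatorname{Var}_\nu f\le\zeta^2,\qquad\zeta=\alpha^2s_0/30.$$

By (S1), inliers with $|f-\mathbb E_\nu f|>s_0$ have mass at most $2\zeta^2/(\alpha s_0^2)<\alpha/5$. So $\bar\omega$-mass greater than $\alpha/4$ lies within $s_0$ of $\mathbb E_\nu f$. This forces $\mathbb E_\nu f\in[a-s_0,b+s_0]$.

If $b-a\le s_0$, then $\mathbb E_\nu(f-a)^2\le\zeta^2+4s_0^2\le1/\Lambda$, while $\mathbb E_{\bar\omega}(f-a)^2\ge1$. The filter is safe.

If $b-a>s_0$, then $|f-\mathbb E_\nu f|\ge s_0/2$ on one of the two deleted sets. Follow the branch that deletes it. By (S1), this removes inlier mass at most $8\zeta^2/(\alpha s_0^2)$. Over at most $8/\alpha^2$ deletions, the total is at most $64\alpha/900<\alpha/8$. ∎

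This branch is never abandoned, so it reaches step 4. Let $\omega$ be its final measure.

**Claim 2.** *For every unit $u\in V$ and every even $j\le K$, we have $\|u\cdot x\|_{L^j(\bar\omega)}\le8Bj$.*

*Proof.* Step 2 gives the case $j=2$, together with $|\bar\kappa_1|\le2B$ and $\|\Sigma\|\le4B^2$.

For $j\ge4$, let $u$ maximize the norm on the unit sphere of $V$, and suppose the maximum $s$ exceeds $8Bj$. Stationarity gives $\mathbb E_{\bar\omega}[x_V(u\cdot x)^{j-1}]=s^ju$, where $x_V$ is the projection of $x$ onto $V$. By (3),
$$u=\sum_{i=0}^{j-1}c_i\,\bar\kappa_{i+1}[u^i],\qquad|c_i|\le j^is^{-i-1}\le1.$$
The terms $i=0,1$ have total norm at most $2B/s+4B^2j/s^2\le1/8$. The remaining sum has the form (8), so the list contains $v$ with $|v-u|\le1/4$. By maximality of $s$,
$$\|v\cdot x\|_{L^j(\bar\omega)}\ge s-s/4\ge Bj|v|.$$
Step 3 would then have changed $\omega$, a contradiction. ∎

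**Claim 3.** *If $r\ge r_2$ and $|v-w|\le r$, then $v\cdot x$ has $\omega$-mass at least $\alpha/2$ in an interval of length $Ar$. The same holds for $\bar\omega$ and $\hat\rho$.*

*Proof.* The standard deviation of $v\cdot x$ under $\nu$ is at most $r_2+r\sqrt T\le2r\sqrt T$. By (S1), inliers farther than $Ar/2$ from its $\nu$-mean have mass at most $\alpha/8$. Now use Claim 1. Both $\bar\omega$ and $\hat\rho$ dominate $\omega$. ∎

**Claim 4.** *Some $u\in V$ satisfies $|u|\le1$ and $|u-w|\le r_1$.*

*Proof.* The $J$ subspaces $V_{i+1}\cap V_i^\perp$ are mutually orthogonal. So for some $i$, there is an orthogonal decomposition
$$w=u+u'+u'',\qquad u\in V_i,\quad|u'|\le r_2,\quad u''\perp V_{i+1}.$$
Let $X=u\cdot x$ and $Y=u''\cdot x$ under $\bar\omega$, and let $Y'=u''\cdot x$ under $\mu$. Claim 2 gives the moment bounds on $X$ required in Lemma C.4. By (7), the cumulant hypotheses of part (b) hold with $\sigma_2$.

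By Claim 3, $X+Y$ has mass at least $\alpha/2$ in an interval of length $Ar_2\le\sigma_2$. Lemma C.4(b) therefore forces $\operatorname{Var}Y'<\tau_2^2/2$. Since $\mu$ is normalized, $|u''|<\tau_2$. Hence $|u-w|\le r_2+\tau_2\le r_1$. ∎

**Completing the proof.** Suppose first that $\Sigma$ has an eigenvalue at most $\lambda_0$. By Chebyshev's inequality, the projection onto its eigenvector has $\bar\omega$-mass at least $1/2$ in an interval of length $t_0$. That interval has $\hat\rho$-mass at least $\alpha/4$, so the eigenvector is successful.

Otherwise, take $u$ from Claim 4. By Claims 2 and 3, Lemma C.4(a) applies to $u\cdot x$ under $\bar\omega$ with $\tau=\tau_1$. Let $\varphi$ be the resulting polynomial. Since $\mathbb E_{\bar\omega}\varphi'(u\cdot x)=1$, identity (3) becomes
$$\operatorname{Cov}_{\bar\omega}\big(x_V,\varphi(u\cdot x)\big)=\Sigma u+\sum_{i=2}^{K-1}c_i\,\bar\kappa_{i+1}[u^i],\qquad|c_i|\le B'.$$
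By Cauchy–Schwarz, $\Sigma^{-1/2}$ times the left side has norm at most $\tau_1$. The list contains a vector $z$ within $r_0\lambda_0/4$ of the sum. The output $v=-\Sigma^{-1}z$ thus satisfies
$$|v-u|\le\frac{\tau_1}{\sqrt{\lambda_0}}+\frac{r_0}4=\frac{r_0}2.$$
Hence $|v-w|\le r_0\le1/2$, so $|v|\ge1/2$. Since $Ar_0\le t_0$, Claim 3 shows that $v$ is successful.

The total failure probability is $O(\delta)$. Rescaling $\delta$ proves Theorem 4.3. ∎

## E. Proof of Theorem 5.1

A path contains at most $L$ splits for each class. The tree therefore has depth at most $qL$ and at most $2^{qL}=(2/\epsilon)^{O(1)}$ leaves.

Each node is convex, so its conditional marginal is log-concave. A node with an active class has probability at least $\epsilon_1$ and can be sampled by rejection. This gives the running time. After dividing the failure probability among the nodes, we may assume that all estimates and all calls to SPLIT are correct.

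Fix a class $j$. Let $N_j(Z)$ count the splits for class $j$ above $Z$, and put
$$\Phi_j(Z)=\sqrt{\mathbb P(Z,y=j)\,\mathbb P(Z,y\ne j)}.$$
Consider a split of $Z$ by $H$, and let $u=\mathbb P(H\mid Z,y=j)$ and $v=\mathbb P(H\mid Z,y\ne j)$. If $\Phi_j(Z)>0$, the values of $\Phi_j$ at the two children sum to $\Phi_j(Z)$ times
$$\sqrt{uv}+\sqrt{(1-u)(1-v)}\le\sqrt{1-(u-v)^2}.$$
This factor is always at most $1$, and it is at most $\sqrt{1-c^2}$ for a split for class $j$. If $\Phi_j(Z)=0$, both children have value zero. By induction,
$$\sum_{\text{leaves }Z}\Phi_j(Z)\,(1-c^2)^{-N_j(Z)/2}\le1.\tag{9}$$

At a leaf where $j$ is active, the class is regular, and we set $\xi_j(Z)=0$. At any other leaf, it is regular with slack
$$\xi_j(Z)=\min\{\mathbb P(y=j\mid Z),\ \mathbb P(y\ne j\mid Z)\}.$$

Now consider $\sum_Z\mathbb P(Z)\xi_j(Z)$. Since $\mathbb P(Z)\xi_j(Z)\le\Phi_j(Z)$, inequality (9) shows that the leaves with $N_j(Z)=L$ contribute at most $\epsilon_0$. Every other leaf contributes at most $2\epsilon_1$. The sum is therefore at most $3\epsilon_0$.

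Given any $h\in\mathscr H_k$, apply Theorem 4.2 in each leaf and average over the leaves. Each error rate of the resulting labeling exceeds that of $h$ by at most $\gamma e_j(h)+6n\epsilon_0=\gamma e_j(h)+\epsilon$. ∎

## F. Proof of Theorem 5.2

We may assume $\gamma,\epsilon\le1$. Let $\gamma'=\gamma/(8\chi)$, and let $\epsilon'$ be a small absolute constant times $\epsilon\,\underline\ell$. Run Algorithm 1 with $(\gamma',\epsilon')$.

From a fresh sample, estimate the joint law of the leaf and the label within $\epsilon'$ in $\ell_1$. The estimates of $p_j$, $\mathrm{FP}_j$ and $\mathrm{FN}_j$ are then accurate within $\epsilon'$ for every labeling. The estimate of $\mathcal L$ is accurate within $O(\epsilon'/\underline\ell)$.

For each point of a grid of mesh at most $\epsilon'$ in $[0,1]^{2q}$, use a linear program to seek a labeling whose $2q$ estimated error rates are at most the coordinates of that point. Among the labelings found, return the one with the smallest estimated loss. The running time is polynomial because $q$ is fixed.

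Fix $h\in\mathscr H_k$, and take the labeling that $(\gamma',\epsilon')$-dominates it. Rounding its estimated error rates up to the grid gives a feasible program. Every solution of that program $(\gamma',4\epsilon')$-dominates $h$. By Theorem 3.2, the returned classifier satisfies
$$\mathcal L(g)\le(1+\gamma)\mathcal L(h)+O(\epsilon'/\underline\ell)\le(1+\gamma)\mathcal L(h)+\epsilon .$$
Taking the infimum over $h$ completes the proof. ∎
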